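# Distributed Kalman-filtering: The communication cost of a positive definite covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryu and Back wrote the covariance update of distributed Kalman-filtering (DKF) as a consensus optimization problem, so that distributed optimization methods can be applied to it. A filter, however, stops after finitely many communication rounds and inverts the result, which must therefore be positive definite. We determine the cost of this requirement, up to absolute constants, for solvers that apply a polynomial of the Laplacian. On networks with $N$ nodes and condition number $\kappa$, the optimization problem is solved to accuracy $\epsilon$ in $\Theta(\sqrt\kappa\ln(1/\epsilon))$ rounds. If every local covariance must be positive definite, the optimal number of rounds is $\Theta(\min\{\kappa\ln(1/\epsilon),\sqrt\kappa\ln(N/\epsilon)\})$. We also find the optimal order when the local information matrices differ by at most a given factor $\chi\ge N$. Finally, the original dual ascent update is shown to need order $\kappa^2\ln N$ iterations before definiteness is guaranteed.

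## I. Introduction

In distributed Kalman-filtering (DKF), a network of sensors tries to reproduce the centralized Kalman-filter (CKF) by exchanging messages between neighbors. Each node keeps an estimate and a covariance matrix. The inverse of the covariance weights the prediction in the next least-squares problem. If definiteness is lost, that problem may have no minimizer.

Ryu and Back [1] expressed the correction step as two consensus optimization problems, one for the estimate and one for the inverse covariance. They solved both by dual ascent, obtaining the algorithm DA-DKF, and pointed out that other solvers give other filters. The last line of DA-DKF inverts an unfinished iterate. The exact minimizer is positive definite, but an iterate need not be.

The closest earlier results are the following. The dual ascent filter is developed further in [2], and an ADMM version is given in [3]. Both prove that the local covariances converge as time goes to infinity. The consensus filters of [4] keep definiteness by repeated averaging with nonnegative weights, which takes order $\kappa\ln(1/\epsilon)$ rounds to reach accuracy $\epsilon$ on a network of condition number $\kappa$. Polynomial filtering is faster [5], [6]. Without a sign requirement the optimal order is $\sqrt\kappa\ln(1/\epsilon)$, whatever the number of nodes [7]. It is known from load balancing that such acceleration can create negative values [8].

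Functions that preserve nonnegative matrices have also been studied, both in unrestricted dimension, where absolute monotonicity is required [9], and in a fixed dimension [10]–[12]. These criteria do not assume a spectral gap. A gap changes the problem, because a Chebyshev polynomial of degree $O(\sqrt\kappa\ln N)$ then has positive entries on every $N$-node network [13].

To our knowledge, it has not been determined whether a solver can be both optimally fast and guaranteed to return a covariance. We show that, among polynomial solvers, it cannot in general. Up to a constant factor, nothing improves on the better of two methods: plain averaging, and Chebyshev iteration continued until its error is below $1/N$. The upper bounds use known polynomials. The contribution is the matching lower bound. Its proof uses trees with weakly attached nodes to show that the polynomial is small on the imaginary axis, followed by an argument of Phragmén–Lindelöf type.

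Section II reduces definiteness to a condition on the weights of the solver. Section III determines the optimal number of rounds and treats dual ascent. Section IV gives two examples.

**Notation**: $1_N$ is the vector of ones, $J=1_N1_N^\top/N$, and $\mathrm i=\sqrt{-1}$. The symbols $\succ,\succeq$ refer to the semidefinite order, while $\ge$ and $|\cdot|$ act entrywise. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. The *negative mass* of $W$ is
$$\nu(W)=\max_i\sum_j\max\{-W_{ij},0\}.$$
All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Graph theory**: Networks are undirected, with edge weights $a_{ij}\ge0$. The Laplacian is given by $(Lf)_i=\sum_ja_{ij}(f_i-f_j)$, and its eigenvalues are $0=\sigma_1\le\dots\le\sigma_N$. We write $\mathcal L(N,\kappa)$ for the set of $N$-node Laplacians with $1\le\sigma_2$ and $\sigma_N\le\kappa$. Every network with $\sigma_N/\sigma_2\le\kappa$ belongs to this set after rescaling.

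## II. The Covariance Update and Its Connection to Nonnegative Matrices

Consider the system
$$x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_ix_k+v_{i,k},\quad i=1,\dots,N,$$
with noise covariances $Q\succ0$ and $R_i\succ0$. The state is assumed observable from all sensors together, and $P_{i,0}\succ0$.

### A. The update after finitely many rounds

At time $k$, estimator $i$ forms
$$Z_{i,k}=(FP_{i,k-1}F^\top+Q)^{-1}+NH_i^\top R_i^{-1}H_i. \tag{1}$$
If the previous covariances equal that of CKF, the new information matrix of CKF is the average of the $Z_{i,k}$. In [1] this average is found by minimizing the sum of squared distances to the $Z_{i,k}$ under a consensus constraint.

Let $\bar z\in\mathbb R^N$ collect one fixed entry of these matrices. Dual ascent for that problem is
$$\zeta_{l+1}=\bar z-L\mu_l,\qquad \mu_{l+1}=\mu_l+\alpha L\zeta_{l+1},\qquad\mu_0=0,$$
so $\zeta_{l^*}=(I-\alpha L^2)^{l^*-1}\bar z$. The output after $l^*$ iterations is therefore
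$$\Omega_{i,k}=\sum_j[p(L)]_{ij}Z_{j,k},\qquad P_{i,k}=\Omega_{i,k}^{-1}, \tag{2}$$
with $p(x)=(1-\alpha x^2)^{l^*-1}$.

In general, we call a real polynomial $p$ with $p(0)=1$ a *solver*. Each multiplication by $L$ takes one round, so the cost of a solver is its degree. This model covers gradient, momentum, Chebyshev and primal-dual methods with any memory and any prescribed scalar step sizes. The coefficients may depend on $N$, $\kappa$ and the required guarantees, but not on the particular network or data.

A solver is *$\epsilon$-accurate* if $\|p(L)-J\|\le\epsilon$ for all $L\in\mathcal L(N,\kappa)$. Since this set contains $\sigma(I-J)$ for every $\sigma\in[1,\kappa]$, an equivalent condition is
$$|p(x)|\le\epsilon\quad\text{for }1\le x\le\kappa. \tag{3}$$

### B. Solvers that return a covariance

We say that $Z_1,\dots,Z_N$ have *contrast at most $\chi$* if $Z_0\preceq Z_j\preceq\chi Z_0$ for all $j$ and some $Z_0\succ0$. For $\chi=\infty$ we only require $Z_j\succ0$. Because of the factor $N$ in (1), one informative sensor among uninformative ones already produces a contrast of order $N$.

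*Lemma 1:* Let $W1_N=1_N$ and $1<\chi\le\infty$. The matrices $\sum_jW_{ij}Z_j$ are positive definite for all $i$ and all data of contrast at most $\chi$ if and only if
$$\nu(W)<\frac1{\chi-1}, \tag{4}$$
where (4) means $W\ge0$ when $\chi=\infty$. If (4) fails for $W=p(L)$, there is an observable scalar system whose data at $k=1$ have contrast at most $\chi$ and for which $\Omega_{i,1}=0$ at some node. $\diamond$

*Proof:* Let $\nu_i$ be the negative mass of row $i$. The positive entries of that row sum to $1+\nu_i$. For finite $\chi$,
$$\sum_jW_{ij}Z_j\succeq(1+\nu_i-\chi\nu_i)Z_0,$$
so (4) is sufficient. For $\chi=\infty$, the sum is a convex combination.

Now suppose that row $i$ violates (4). Take $F=Q=P_{j,0}=1$ and $R_j=2N/t$ with $t>0$. Put $H_j=1$ if $W_{ij}<0$, and $H_j=0$ otherwise. Then $Z_{j,1}$ equals $(1+t)/2$ or $1/2$, respectively, and $\Omega_{i,1}=(1-t\nu_i)/2$. This vanishes at $t=1/\nu_i\le\chi-1$ and is negative for larger $t$. ∎

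We call $p$ *$\chi$-admissible* if $p(L)$ satisfies (4) for every $L\in\mathcal L(N,\kappa)$. By Lemma 1 and induction on $k$, the $\infty$-admissible solvers are exactly those for which (1)–(2) gives $P_{i,k}\succ0$ for every system, network, node and time. For finite $\chi$, the guarantee applies to each correction step whose data have contrast at most $\chi$.

Our problem is to find $d^*(N,\kappa,\epsilon,\chi)$, the least degree of a solver that is both $\epsilon$-accurate and $\chi$-admissible.

## III. The Optimal Number of Rounds

*Theorem 1:* Uniformly over $N\ge2$, $\kappa\ge2$, $0<\epsilon\le\frac12$ and $N\le\chi\le\infty$,
$$d^*=\Theta\left(\min\left\{\kappa\ln\frac1\epsilon,\ \ \sqrt\kappa\,\ln\frac N\epsilon,\ \ \sqrt{\kappa\ln\frac1\epsilon\,\ln\frac\chi\epsilon}\right\}\right). \tag{5}$$
For $\chi=\infty$ the third term is absent. $\diamond$

For example, halving the disagreement takes $\Theta(\sqrt\kappa)$ rounds. Halving it with guaranteed definiteness takes $\Theta(\min\{\kappa,\sqrt\kappa\ln N\})$ rounds, so acceleration gains at most a constant factor when $\kappa\le\ln^2N$. If the contrast is polynomial in $N$, the factor $\ln N$ becomes $\sqrt{\ln N}$. The full factor appears once $\ln\chi$ is of order $\ln^2N$.

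The upper bound is proved in Section III-A and the lower bound in Sections III-B to III-D.

### A. Three admissible solvers

*Plain averaging.* Let $p_1(x)=(1-x/\kappa)^d$ with $d=\lceil\kappa\ln(1/\epsilon)\rceil$. It satisfies (3). Since $L_{ii}\le\sigma_N\le\kappa$, we have $I-L/\kappa\ge0$ and hence $p_1(L)\ge0$.

*Chebyshev iteration* (compare [13]). With $\mathsf T_d$ the Chebyshev polynomial, let
$$p_2(x)=\mathsf T_d\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\mathsf T_d\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad d=\Big\lceil\frac{\sqrt\kappa}2\ln\frac{2N}\epsilon\Big\rceil .$$
On $[1,\kappa]$ we have $|p_2|\le2e^{-2d/\sqrt\kappa}\le\epsilon/N$. Every entry of $p_2(L)$ is thus within $\epsilon/N$ of $1/N$, and so is positive.

*Truncated averaging*, for $\chi<\infty$. By [14, Theorem 3.2], for each integer $t\ge1$ and $0<\delta<1$ there is a polynomial $q$ of degree at most $\lceil\sqrt{2t\ln(2/\delta)}\rceil$ with $|q(x)-x^t|\le\delta$ on $[-1,1]$. Take $t=\lceil\kappa\ln(2/\epsilon)\rceil$, $\delta=\epsilon/(4\chi^2)$, and
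$$p_3(x)=q(1-x/\kappa)+1-q(1).$$
Then $p_3$ is within $2\delta$ of $(1-x/\kappa)^t$ on $[0,\kappa]$, which gives (3). Since $(I-L/\kappa)^t\ge0$, the Cauchy–Schwarz inequality gives $\nu(p_3(L))\le2\delta\sqrt N<1/\chi$.

The three degrees have the orders of the three terms in (5), which proves the upper bound.

### B. A family of test networks

Fix integers $M,T\ge1$ and $m\ge0$ and a real number $s>0$. Put $b=s/(m+1)$. The network is built in three steps.

1. Take a tree with root $o$ and levels $0,\dots,M$, with all edge weights equal to $s$. A node at level $r<M$ has $c_r$ children, where $c_r=2$ if $T$ divides $r$ and $c_r=1$ otherwise. Level $r$ then has $n_r=2^{\lceil r/T\rceil}$ nodes.
2. Attach $m$ *pendant* nodes to each tree node of level $r<M$, by edges of weight $b$.
3. Add nodes until there are $N$. The added nodes and level $M$ form the *core* $\mathcal C$. Join every two core nodes by an edge of weight $s/|\mathcal C|$.

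The construction requires that the first two steps use at most $N$ nodes.

*Lemma 2:* The test network satisfies $\sigma_N\le\|L\|_\infty\le8s$ and $\sigma_2\ge b/(48T^2)$. $\diamond$

*Proof:* Every weighted degree is at most $3s+mb\le4s$, which gives the first claim.

For the second claim, it suffices to show $\|f\|^2\le48T^2f^\top Lf/b$ for every real $f$ with mean zero on $\mathcal C$. Indeed, adding a constant to a vector orthogonal to $1_N$ preserves $f^\top Lf$ and does not decrease the norm. Split $f^\top Lf=\mathcal E_{\rm t}+\mathcal E_{\rm p}+\mathcal E_{\rm c}$ according to tree, pendant and core edges. Then $\sum_{i\in\mathcal C}f_i^2=\mathcal E_{\rm c}/s$.

Let $g_r$ be the Euclidean norm of $f$ on level $r$. For $r<M$, let $e_r$ be the norm of the differences of $f$ along the edges between levels $r$ and $r+1$, and put $e_M=g_M$. The triangle inequality gives $\sqrt{c_r}\,g_r\le g_{r+1}+e_r$. Hence
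$$g_r\le\sum_{t=r}^M\sqrt{n_r/n_t}\;e_t\le\sqrt2\sum_{t=r}^M2^{-(t-r)/(2T)}e_t .$$
Since $1-2^{-1/(2T)}\ge(1-2^{-1/2})/T$, Young's convolution inequality yields
$$\sum_rg_r^2\le24T^2\sum_re_r^2\le24T^2(\mathcal E_{\rm t}+\mathcal E_{\rm c})/s .$$
A pendant node $i$ attached to $j$ satisfies $f_i^2\le2f_j^2+2(f_i-f_j)^2$. Therefore
$$\|f\|^2\le\frac{\mathcal E_{\rm c}}s+(1+2m)\sum_rg_r^2+\frac{2\mathcal E_{\rm p}}b\le\frac{48T^2}b\,f^\top Lf .$$
∎

The spectrum of $L$ is real. Seen from the root, however, $L$ behaves as if it also had complex eigenvalues. To make this precise, define polynomials $\phi_r(\beta)$ by $\phi_{-1}=\phi_0=1$ and
$$c_r(\phi_{r+1}-\phi_r)=\phi_r-\phi_{r-1}+\beta\phi_r. \tag{6}$$
By induction, $\phi_r$ and $\phi_r-\phi_{r-1}$ have nonnegative coefficients, $\phi_r(0)=1$, and $\phi_r(2)\le4^r$.

For $\operatorname{Re}z\ge0$, put
$$\beta(z)=\frac{z(z+s)}{s(z+b)},\qquad\text{so that}\qquad|\beta(z)|\le\frac{|z+s|}s. \tag{7}$$
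Define $u(z)\in\mathbb C^N$ to be $\phi_r(\beta(z))$ on level $r$, to be $\frac b{z+b}\phi_r(\beta(z))$ on the pendant nodes attached to level $r$, and to be $\phi_M(\beta(z))$ on the whole core.

*Lemma 3:* Let $\operatorname{Re}z\ge0$ and $|z|\le s$. Then $\|u(z)\|_\infty\le4^M$, and every polynomial $q$ satisfies
$$\big|[q(L)u(z)]_o-q(-z)\big|\le4^{-M}\max_{|w|=128s}|q(w)|.$$
$\diamond$

*Proof:* The first claim follows from $|\beta(z)|\le2$ and $|z+b|\ge b$.

Next, $(L+zI)u(z)$ vanishes outside the core. At a pendant node this is immediate from the definition. At a tree node of level $r<M$, the entry is
$$s\big[c_r(\phi_r-\phi_{r+1})+\phi_r-\phi_{r-1}\big]+\Big(\frac{mbz}{z+b}+z\Big)\phi_r .$$
The last factor in parentheses equals $s\beta(z)$, so the entry is zero by (6).

The matrix $L^j-(-z)^jI$ is a polynomial in $L$ of degree $j-1$ multiplied by $L+zI$. The core is at distance $M$ from the root, so $[L^ju(z)]_o=(-z)^j$ for $j\le M$.

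Let $S$ be the maximum in the statement. By Cauchy's estimate, the $j$th coefficient of $q$ has modulus at most $S(128s)^{-j}$. Using $\|L\|_\infty\le8s$, the error is at most
$$\sum_{j>M}S(128s)^{-j}\big((8s)^j4^M+s^j\big)\le2\cdot4^MS\sum_{j>M}16^{-j}\le4^{-M}S .$$
∎

### C. Growth of an admissible solver

Let $p$ be an $\epsilon$-accurate, $\chi$-admissible solver of degree $d$, with parameters as in Theorem 1. Put $E=\ln(1/\epsilon)$, $D=d/\sqrt\kappa$, and
$$V(x)=\ln\max_{|z|\le x}\frac{|p(z)|}\epsilon,\qquad h(y)=\ln\max_{-y\le t\le y}\frac{|p(\mathrm it)|}\epsilon .$$
Both functions are continuous and nondecreasing, and $E\le h\le V$.

The next lemma is the only step of the lower bound that uses admissibility. It bounds $p$ on a segment of the imaginary axis by its values on a much smaller disc.

*Lemma 4:* Let $y>0$ and $0<\eta\le\frac12$. Let $M\ge V(128y/\eta)$ be an integer and $T=\lceil M/\ln N\rceil$. Suppose that

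- (a) $8y/\eta\le\kappa$,
- (b) $\eta^3y\ge240T^2$,
- (c) $20\eta^{-4}M\le N^{0.3}$,
- (d) $4^{M+1}\le\chi$.

Then $h(y)\le V(2\eta y)+\ln4$. $\diamond$

*Proof:* Use the test network with $s=y/\eta$ and $m+1=\lceil4\eta^{-4}\rceil\le5\eta^{-4}$. Put $w=\eta y=\eta^2s$, so that
$$\eta^3y/5\le b\le\eta^2w/4 .$$
By (c), the number of tree and pendant nodes is at most
$$(m+1)(M+1)2^{\lceil M/T\rceil}\le20\eta^{-4}MN^{\ln2}\le N .$$
By (a), (b) and Lemma 2, $L\in\mathcal L(N,\kappa)$. Thus $W=p(L)$ has $\nu(W)\le2/\chi$.

Let $t$ be real with $2w\le|t|\le y$. From (7),
$$|\beta(\mathrm it)|\le\sqrt{1+\eta^2}\le1+\frac{\eta^2}2\le\frac{1+\eta^2}{1+\eta^2/4}\le\beta(w).$$
Also $|\mathrm it+b|\ge2w\ge w+b$. The $\phi_r$ have nonnegative coefficients, so these two inequalities give $|u(\mathrm it)|\le u(w)$ entrywise. As in the proof of the Perron–Frobenius theorem, we compare the images of the two vectors:
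$$|[Wu(\mathrm it)]_o|\le\sum_j|W_{oj}|u_j(w)\le[Wu(w)]_o+2\nu(W)4^M .$$
The last term is at most $1$ by (d). Since $M\ge V(128s)$, the error in Lemma 3 with $q=p$ is also at most $1$. Consequently,
$$|p(-\mathrm it)|\le p(-w)+3\le4\max_{|z|\le2w}|p(z)|,$$
where we used $p(0)=1$. For $|t|<2w$, the final bound is trivial. ∎

We also need three estimates from classical potential theory [15].

*Lemma 5:* The following inequalities hold:
$$V(x)\le4D\sqrt x\qquad(x\ge1), \tag{8}$$
$$V(w)\le3\sqrt{w/x}\;V(x)\qquad(1\le w\le x\le\kappa), \tag{9}$$
$$V(x)\le5x\int_x^\infty\frac{h(y)}{y^2}\,dy\qquad(x>0). \tag{10}$$
$\diamond$

*Proof:* By (3), the Bernstein–Walsh inequality gives $|p(z)|\le\epsilon e^{dg}$, where $g\ge0$ is defined by
$$\cosh g=\frac{|z-1|+|z-\kappa|}{\kappa-1}.$$
If $|z|\le x$ and $x\ge1$, then $g^2/2\le\cosh g-1\le2(x+1)/(\kappa-1)\le8x/\kappa$. This proves (8).

For (9) we may assume $4w\le x$, since otherwise monotonicity suffices. On the upper half of the unit disc, consider the subharmonic function
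$$\tau\mapsto\ln\big(|p(1+(x-1)\tau^2)|/\epsilon\big).$$
It is at most $0$ on the diameter and at most $V(x)$ on the arc. By the maximum principle it is at most
$$V(x)\,\frac2\pi\arg\frac{1+\tau}{1-\tau}\le V(x)\,\frac4\pi\arctan|\tau|\le\frac4\pi|\tau|\,V(x).$$
Each $z$ with $|z|\le w$ corresponds to a point $\tau$ with $|\tau|^2\le(w+1)/(x-1)<4w/x$. Since $8/\pi<3$, (9) follows.

For (10), let $|z|\le x$ and, by continuity, assume $\operatorname{Re}z\ne0$. The Poisson inequality states that
$$\ln\frac{|p(z)|}\epsilon\le\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Re}z|}{|z-\mathrm it|^2}\ln\frac{|p(\mathrm it)|}\epsilon\,dt .$$
It holds in both half-planes, because a linear factor $z-a$ contributes $\ln\max\{|z-a|,|z+\bar a|\}$ to the right side. The kernel has total mass $1$ and is at most $4x/(\pi t^2)$ for $|t|\ge2x$. With $\mathcal I=\int_{2x}^\infty h(y)y^{-2}dy$, we obtain $V(x)\le h(2x)+8x\mathcal I/\pi$. Monotonicity gives $h(2x)\le2x\mathcal I$, and (10) follows. ∎

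### D. The lower bound

The idea is to take the largest radius at which $V$ meets a line through the origin. Above that radius, Lemma 4 makes $h$ so small that (10) fails. The parameter $\eta$ must vary with the scale, so that the contributions of all scales have a small sum.

*Proof of the lower bound in Theorem 1:* From (8) we have $E\le V(1)\le4D$, that is,
$$d\ge\tfrac14\sqrt\kappa\,E. \tag{11}$$
We claim that, for a small absolute constant $c\in(0,1)$,
$$d\ge c\min\big\{\kappa E,\ \sqrt\kappa\ln N,\ \sqrt{\kappa E\ln\chi}\big\}. \tag{12}$$
The minimum in (5) exceeds the one in (12) by at most $\sqrt\kappa E$. Hence (11) and (12) together prove the theorem.

Suppose that (12) fails. Then
$$D\le cE\sqrt\kappa,\qquad D\le c\ln N,\qquad D^2\le c^2E\ln\chi. \tag{13}$$
By (11), $\ln N\ge(\ln2)/(4c)$, so a small $c$ forces $N$ to be large. The implied constants below do not depend on $c$.

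*Step 1: choice of the radius.* Fix
$$\theta=10^{-4},\qquad A=\theta^4E,\qquad X=\Big(\frac{4D}{\theta A}\Big)^2 .$$
From (13) and $E\ge\ln2$,
$$X=O(c^2\kappa),\quad X=O(\ln^2N),\quad AX=O(\ln^2N),\quad AX=O(c^2\ln\chi). \tag{14}$$
Let $x_0$ be the largest $x\ge1$ with $V(x)\ge Ax$. It exists because $V(1)\ge E\ge A$ and (8) holds. By continuity, $V(x_0)=Ax_0$. Using $V\ge E$, (8) and (14), we get for small $c$
$$\theta^{-4}\le x_0\le X\le\kappa .$$
The maximality of $x_0$ bounds $V(w)$ for $w\ge x_0$, and (9) bounds it for $1\le w\le x_0$. Together they give
$$V(w)\le Aw+3A\sqrt{wx_0}\qquad(w\ge1). \tag{15}$$
Taking $w=1$ and $x=x_0$ in (9) also gives
$$\ln4\le2E\le2V(1)\le6\theta^2Ax_0. \tag{16}$$

*Step 2: one test network for each scale.* For $x_0\le y\le X$, choose
$$\eta=\eta(y)=\theta\max\Big\{\frac{x_0}y,\frac yX\Big\}^{1/5}\le\theta,\qquad M=\Big\lceil\frac{128Ay}\eta\Big\rceil .$$
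Since $128y/\eta\ge x_0$, we have $M\ge V(128y/\eta)$. Since $Ay/\eta\ge E/\theta\ge1$, we have $M\le129Ay/\eta$. Moreover,
$$y/\eta\le X/\theta,\qquad\eta^{-4}\le\theta^{-4}X,\qquad M=O(AX).$$
We now check the hypotheses of Lemma 4.

By (14), $8y/\eta=O(c^2\kappa)$ and $M+1\le2M=O(c^2\ln\chi)$. Thus (a) and (d) hold for small $c$. Also $\eta^{-4}M=O(\ln^4N)$, so (c) holds because $N$ is large.

For (b), note that $240T^2\le480+480M^2/\ln^2N$. The first term in the definition of $\eta$ gives
$$\eta^3y\ge\theta^3x_0^{3/5}y^{2/5}\ge\theta^3x_0\ge1/\theta>960 .$$
The second term gives
$$\frac{M^2}{\eta^3y}\le\frac{129^2A^2y}{\eta^5}\le\frac{129^2A^2X}{\theta^5}=O(D^2)=O(c^2\ln^2N).$$
So, for small $c$, both $480$ and $480M^2/\ln^2N$ are at most $\eta^3y/2$, and (b) holds.

None of these restrictions on $c$ depends on $y$ or on $N,\kappa,\epsilon,\chi$. Since $2\eta y\ge\eta^3y\ge1$, Lemma 4 and (15) yield
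$$h(y)\le2A\eta(y)\,y+3A\sqrt{2\theta x_0y}+\ln4\qquad(x_0\le y\le X). \tag{17}$$

*Step 3: summing over the scales.* The choice of $\eta$ gives $\int_{x_0}^X\eta(y)\,dy/y\le10\theta$. Apply (10) at $x_0$, using (17) for $y\le X$ and $h(y)\le4D\sqrt y$ for $y\ge X$:
$$A=\frac{V(x_0)}{x_0}\le5\Big(20\theta A+6\sqrt{2\theta}\,A+\frac{\ln4}{x_0}+\frac{8D}{\sqrt X}\Big).$$
The third term is at most $6\theta^2A$ by (16), and the fourth equals $2\theta A$. Therefore
$$1\le5\big(22\theta+6\sqrt{2\theta}+6\theta^2\big)<\tfrac12 .$$
This contradiction proves (12). ∎

The bound extends to methods whose coefficients at node $i$ depend on its weighted degree $L_{ii}$, as in common forms of ADMM. Let $N\ge4$ be even and $\kappa\ge10$. Take two copies of any $L\in\mathcal L(N/2,\kappa/5)$, and join each node $i$ to its twin $i'$ with weight $\gamma_i=2\kappa/5-L_{ii}\in[\kappa/5,2\kappa/5]$. The new Laplacian $\tilde L$ acts as $L$ on vectors that agree at twins, and as $L+2\operatorname{diag}(\gamma_i)$ on vectors that are opposite at twins. Hence $\tilde L\in\mathcal L(N,\kappa)$.

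All degrees now equal $2\kappa/5$, so on these networks the method is a single polynomial $p$. Since $[p(L)]_{ij}=[p(\tilde L)]_{ij}+[p(\tilde L)]_{ij'}$, accuracy and admissibility pass from $\tilde L$ to $L$. Theorem 1 for $(N/2,\kappa/5)$ then gives the same order.

### E. The dual ascent method

With $\alpha=1/\kappa^2$, dual ascent halves the disagreement in $O(\kappa^2)$ iterations. Its polynomial is even, and this delays admissibility for every step size, even when no accuracy is demanded.

*Theorem 2:* Let $\kappa\ge384$, $N\ge2^{10}$, $0<\alpha<2/\kappa^2$ and $l=l^*-1\ge1$. If $p(x)=(1-\alpha x^2)^l$ is $\infty$-admissible, then $\alpha l\ge c'\ln N$, where $c'>0$ is an absolute constant. Conversely, $p$ is $\infty$-admissible if $\alpha\le1/\kappa^2$ and $\alpha l\ge\ln N$. With the best step size, the least admissible $l^*\ge2$ is therefore $\Theta(\kappa^2\ln N)$. $\diamond$

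*Proof:* For the converse, $|p|\le e^{-\alpha l}\le1/N$ on $[1,\kappa]$, which implies $p(L)\ge0$.

For the lower bound, use the test network with $m=0$, $T=1$, $s=48$ and $M=\lfloor\log_2N\rfloor-1$. Its tree has $2^{M+1}-1\le N$ nodes, and $L\in\mathcal L(N,\kappa)$ by Lemma 2.

The vector $u(s)$ equals $1$ at the root and is at least $1$ elsewhere. If $p(L)\ge0$, its rows are probability vectors, so $q=p-1$ satisfies $[q(L)u(s)]_o\ge0$.

Put $\tau=\alpha ls^2$ and $K=128^2=4^7$. Since $\alpha s^2<1$, we have $q(-s)\le e^{-\tau}-1$. On the circle of radius $128s$, we have $|q|\le(1+\alpha Ks^2)^l-1\le e^{K\tau}-1$. Lemma 3 now gives
$$1-e^{-\tau}\le4^{-M}(e^{K\tau}-1)\le4^{-M}Ke^{K\tau}(1-e^{-\tau}).$$
Hence $K\tau\ge(M-7)\ln4\ge\frac15\ln N$, where the last step uses $N\ge2^{10}$. ∎

## IV. Numerical Examples

Both examples are evaluated from closed formulas. The first concerns dual ascent and the second concerns acceleration.

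*Example 1:* Consider the four-sensor system of [1, Example 1], with $Q=P_{i,0}=0.1I$, $\alpha=0.01$ and
$$L=\begin{bmatrix}3&0&-1&-2\\0&2&-2&0\\-1&-2&4&-1\\-2&0&-1&3\end{bmatrix}.$$
For $l^*=2$, the first row of $p(L)=I-\alpha L^2$ is $(0.86,\,-0.02,\,0.05,\,0.11)$. The first predicted covariance is diagonal, with second entry $0.197$. Only sensor 2, with $H_2=[1\ 1\ 0\ 0]$, measures the second state. The $(2,2)$ entry of $\Omega_{1,1}$ is therefore
$$\frac1{0.197}-\frac{0.08}{R_2}.$$
For the original value $R_2=0.2$, this is about $4.68$. For $R_2=0.01$, it is about $-2.92$. Improving sensor 2 thus destroys definiteness at node 1. $\square$

*Example 2:* Let $N=10^4$, $\kappa=100$ and $\epsilon=0.1$. The Chebyshev solver meets (3) at degree $15$. On the complete graph $L=100(I-J)$, its diagonal weights are then about $-0.098$. By Lemma 1, data of contrast $12$ suffice to produce a negative variance. At degree $50$ the Chebyshev error is below $1/N$, and the solver is $\infty$-admissible. Plain averaging needs $230$ rounds. $\square$

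## V. Conclusions and Future Work

For polynomial solvers, returning a covariance costs more than solving the associated optimization problem to a fixed accuracy. Theorem 1 gives the cost in terms of the network size, the condition number, the accuracy and the contrast of the data. For unrestricted data, the better of plain averaging and a long Chebyshev iteration is optimal in order. Theorem 2 gives the corresponding threshold for DA-DKF.

The constants in the lower bounds are very small, so the theorems describe growth rates and do not certify the round counts in Example 2. Sharp constants remain to be found. The bounds concern one averaging task, whose cost can be spread over time when the sensor models are constant. They do not cover solvers tuned to one known network, or nonlinear steps such as projection onto the semidefinite cone.
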